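# A SHORT PROOF OF THE CONDITIONS FOR ERGODICITY OF THE MEAN IN TWO ACTION LEARNING AUTOMATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learning automaton is Ergodic in the Mean (EM) if its expected action probabilities evolve as the state probabilities of an ergodic Markov chain. Thathachar and Oommen characterized the EM schemes among the symmetric two action schemes in which a rewarded action of probability one keeps that probability. We give a simpler proof of their theorem, based on the probability of switching from one action to the other. One balance equation identifies the Markov chain and settles necessity, sufficiency and ergodicity together. The statement makes explicit two unavoidable provisos, which concern degenerate environments and two function values that the automaton never uses. The same equation shows that two suitably chosen environments suffice to test a scheme of this family, whereas one does not.

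**Index Terms:** Learning Automata, Ergodicity of the Mean, Nonlinear Updating Schemes, Probability Flow.

## I. INTRODUCTION

A learning automaton repeatedly chooses an action, is rewarded or penalized by a random environment, and revises its action probabilities accordingly [1]. Some updating schemes are eventually absorbed in a single action. Others forget their initial condition and go on trying every action, which is useful if the environment may change.

Even the mean behaviour of a scheme can be hard to compute, since the mean at one instant usually depends on the whole distribution at the preceding instant. The symmetric Linear Reward-Penalty ($L_{RP}$) scheme is a classical exception [2]. Thathachar and Oommen [3] isolated the property which makes it tractable. Writing $p(n)$ for the vector of action probabilities at time $n$, we state this property in the form in which their proofs use it.

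**Definition I:** A scheme is *Ergodic in the Mean (EM)* in a given environment if there is an ergodic Markov chain, with transition matrix $Q$, such that $E[p(n)]=(Q^T)^n\,p(0)$ for every initial vector $p(0)$ and every $n$.

**Remark:** The matrix $Q$ may depend on the environment. A chain is called ergodic if its state probabilities converge to a limit independent of their initial values.

The main theorem of [3] gives two conditions which are necessary and sufficient for a symmetric two action scheme to be EM in all environments. The first resembles the condition of Lakshmivarahan and Thathachar for absolute expediency [4]. Oommen and Thathachar later extended the characterization to several actions [5]. We know of no simpler proof of the two action theorem than that of [3], and our comparison is with that proof. We have had access only to the abstract of [5].

The argument in [3] expands the conditional mean over the four outcomes of a trial, regroups it, and asks when the result is *some* linear function of the probabilities. The terms containing the penalty probabilities give one condition. The remaining nonlinear term is equated to a linear form with undetermined coefficients, and boundary values then give the other condition. Finally, in the proof of the next theorem there, the conditions are substituted back to produce $Q$ and to verify that it is ergodic.

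We find $Q$ first, by starting the automaton with one action certain. It then remains to compare two flows of probability, each involving only one penalty probability, and both conditions can be read off. Using boundary values and varying the penalty probabilities are ideas already present in [3]. The second is also familiar from work on absolute expediency [4,6], and balancing probability flows is a standard device for Markov chains [7]. Our contribution is to combine them so that the theorem reduces to one equation.

After fixing notation we illustrate the idea on the linear scheme. Section II proves the theorem, and Section III reduces the number of environments needed in it to two. No result from the references is used in the proofs.

### I.1 Fundamentals

There are two actions $a_1,a_2$, and throughout $\{i,j\}=\{1,2\}$. At time $n$ the automaton chooses $a_i$ with probability $p_i(n)$, abbreviated to $p_i$. A stationary environment is a pair $(c_1,c_2)$. It penalizes a choice of $a_i$ with probability $c_i$, independently of the past, and otherwise rewards it. The vector $p(n+1)$ is a fixed function of $p(n)$, the action and the response.

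The identity in Definition I is equivalent to

$$E[\,p(n+1)\mid p(n)=p\,]=Q^Tp\qquad\text{for every probability vector } p. \tag{1}$$

Indeed, (1) is the one step case of that identity, and the other cases follow from it by taking expectations repeatedly.

Let $q_i$ be the probability that the chain leaves state $i$ in one step. The probability $m$ of its first state evolves by $m\mapsto q_2+(1-q_1-q_2)m$. The chain is therefore ergodic exactly when

$$0<q_1+q_2<2. \tag{2}$$

### I.2 The Linear Scheme

In the symmetric $L_{RP}$ scheme with parameter $0<\lambda<1$, a choice of $a_i$ changes $p_j$ to $\lambda p_j$ on reward and to $\lambda p_j+1-\lambda$ on penalty. The probability of choosing $a_i$ now and $a_j$ next, which we call the flow from $a_i$ to $a_j$, is thus

$$\lambda p_1p_2+p_ic_i(1-\lambda).$$

The nonlinear term is the same in both directions and cancels from the net flow. What remains is the flow of a Markov chain with $q_i=c_i(1-\lambda)$. The theorem below says that a nonlinear scheme must work in the same way.

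## II. THE CONDITIONS FOR ERGODICITY OF THE MEAN

Let $\phi,\theta:[0,1]\to[0,1]$ be any functions with $\theta(0)=0$. When $a_i$ is chosen, the scheme of [3] sets

$$p_j(n+1)=\begin{cases}\theta(p_j)&\text{on reward,}\\[2pt] 1-\phi(p_i)&\text{on penalty,}\end{cases}\qquad\quad p_i(n+1)=1-p_j(n+1). \tag{3}$$

We assume neither continuity nor the reward-penalty inequalities $\phi(x)\le x$ and $\theta(x)\le x$. In particular, the generalized linear schemes of [3] are included.

**Theorem I** (Thathachar and Oommen)

The scheme (3) is EM in all environments with $0<c_1,c_2<1$ if and only if there is a constant $d<1$ such that, for every probability vector $p$,

$$p_1\,\theta(p_2)=p_2\,\theta(p_1), \tag{A}$$

$$\phi(p_i)+\theta(p_j)=d\qquad\text{whenever }p_i>0. \tag{B}$$

**Proof:** Put $d=\phi(1)\in[0,1]$, the only value that (B) allows. By (3), an automaton which has chosen $a_i$ switches to $a_j$ at the next instant with probability

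$$s_i=\theta(p_j)+c_i\,[\,1-\phi(p_i)-\theta(p_j)\,].$$

In one step from $p$, the automaton lowers $p_1$ on average by the net flow $p_1s_1-p_2s_2$, while a Markov chain lowers it by $p_1q_1-p_2q_2$. So (1) says that, for every $p$,

$$p_1(s_1-q_1)=p_2(s_2-q_2). \tag{4}$$

At $p_i=1$ this reads $q_i=c_i(1-d)$, since $\theta(0)=0$. Hence only one chain is possible, and by (2) it is ergodic exactly when $d<1$. For this chain,

$$p_i(s_i-q_i)=p_i\,\theta(p_j)+c_i\,p_i\,[\,d-\phi(p_i)-\theta(p_j)\,]. \tag{5}$$

For fixed $p$, the left side of (4) is thus an affine function of $c_1$ alone, and the right side is an affine function of $c_2$ alone. They agree in all environments if and only if their intercepts are equal, which is (A), and both slopes vanish, which is (B). $\blacksquare$

The proof also settles the environments in which a penalty probability is 0 or 1. In addition it yields the limit and the rate of convergence found in [3].

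**Corollary I**

Suppose (A) and (B) hold with $d<1$, and let $0\le c_1,c_2\le1$. The scheme (3) fails to be EM precisely when $c_1=c_2=0$, or when $c_1=c_2=1$ and $d=0$. In every other case

$$E[p_1(n)]-\frac{c_2}{c_1+c_2}=\big[\,1-(1-d)(c_1+c_2)\,\big]^n\left(p_1(0)-\frac{c_2}{c_1+c_2}\right).$$

**Proof:** Setting $p_i=1$ in (4) again forces $q_i=c_i(1-d)$, and by (5) this chain satisfies (4) for every $p$. Condition (2) fails in just the two cases listed. The formula follows by iterating $m\mapsto q_2+(1-q_1-q_2)m$. $\blacksquare$

**Remarks:**

(1) For $0<p_1<1$, condition (A) is the equality $\theta(p_1)/p_1=\theta(p_2)/p_2$ of [3], where the common value is denoted by $w(p_1,p_2)$. At the end points (A) holds trivially.

(2) The statement in [3] speaks of all stationary environments. Some exception is unavoidable, since $c_1=c_2=0$ forces $Q$ to be the identity for every scheme (3). Nothing is lost in our formulation. Theorem I derives the conditions from the interior environments alone, and Corollary I gives the converse in every environment in which it is true.

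(3) The proviso $p_i>0$ in (B), tacit in [3], omits only the equation $\phi(0)+\theta(1)=d$. These two values would be used only after an action of probability zero had been chosen, so they can be altered without affecting the automaton. If $\phi$ and $\theta$ are continuous, the omitted equation follows by taking a limit.

(4) The proof gives each condition a meaning. By (A), the flows which the reward rule alone would produce cancel. By (B), a penalty adds the fixed amount $1-d$ to the probability of switching. The sequence of actions need not itself be a Markov chain, because only its net flow has to match that of $Q$.

## III. TESTING IN TWO ENVIRONMENTS

Because the scheme treats the two actions alike, the balance equation (4) gives necessity under a much weaker hypothesis.

**Theorem II**

Suppose the scheme (3) is EM in two environments $(c_1,c_2)$ and $(c_1',c_2')$, where $c_1\ne c_2$ and $c_1+c_2\ne c_1'+c_2'$. Then (A) and (B) hold with $d<1$.

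**Proof:** As before, $q_i=c_i(1-d)$ with $d=\phi(1)$, and ergodicity gives $d<1$. Fix $p$ and put

$$u=p_1\theta(p_2)-p_2\theta(p_1),\qquad v_i=p_i\,[\,d-\phi(p_i)-\theta(p_j)\,].$$

By (5), equation (4) at $(p_1,p_2)$ and at $(p_2,p_1)$ gives

$$u+c_1v_1-c_2v_2=0,\qquad -u+c_1v_2-c_2v_1=0.$$

Their sum is $(c_1-c_2)(v_1+v_2)=0$, so $v_2=-v_1$. The first equation, applied in each of the two environments, now reads

$$u+(c_1+c_2)v_1=0,\qquad u+(c_1'+c_2')v_1=0.$$

Hence $u=v_1=v_2=0$, which is (A) and (B). $\blacksquare$

**Remark:** One environment with $0<c_1+c_2<2$ is not enough. Put $\sigma=c_1+c_2$ and $y=1-x$, and take

$$\theta(x)=\frac x2+\frac{\sigma}{4}\,x^2y\,(x-y),\qquad \phi(x)=\frac x2+\frac{\sigma-2}{4}\,xy^2(x-y).$$

Both values lie in $[0,x]$, and $d=\phi(1)=1/2$. At $p=(x,y)$ we find

$$v_1=-v_2=\tfrac12\,x^2y^2(x-y),\qquad u=-\sigma v_1 .$$

So (4) holds with $q_i=c_i/2$, and the scheme is EM in the given environment. Yet $u$ is not identically zero, so (A) fails.

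## IV. CONCLUSIONS

We have reduced the Thathachar–Oommen characterization of the two action schemes (3) to one balance equation between switching probabilities. Its end points determine the Markov chain and show when that chain is ergodic. Its intercepts and slopes, as functions of the penalty probabilities, are the two conditions of the theorem. The regrouping of the four outcomes, the separate linearity arguments and the substitution back into the mean are no longer needed.

The same equation determines the exceptional boundary environments, and shows that two suitably chosen environments already force both conditions.
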